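# Sharp Sample Complexity of Low-Rank Adaptation Across Attention Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Diep et al. model multi-head low-rank adaptation (LoRA) as a hierarchical mixture of experts. For factors shared across heads, they state a Voronoi rate of $(\log n/n)^{1/2}$, which gives a sample complexity of $\epsilon^{-4}$ up to logarithms. Their identifiability assumption is never satisfied, and their bound does not show how the cost depends on the number of heads $H$ or the dimension $d$. We prove that the same over-specified least squares estimator attains the rate $n^{-1/2}$, without that assumption, for almost every truth with at least three experts per head, in sufficiently large dimension. Averaging the fitted experts that cluster together recovers every low-rank update from $\mathcal O(\epsilon^{-2})$ samples. For Gaussian inputs and well-conditioned parameters, the minimax sample complexity is $\Theta(H^2d/\epsilon^2)$. We also determine what sharing across heads contributes: it lowers the cost of learning the down-projections from $\Theta(H^2d/\epsilon^2)$ to $\Theta(Hd/\epsilon^2)$.

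## 1 Introduction

LoRA [2] adapts a frozen weight matrix by adding a product $BA$ of rank at most $r$. In the HyRA method of Diep et al. [1], one hypernetwork generates these factors for all heads of a layer. Its analysis treats the layer as a hierarchical mixture of experts (HMoE), with $L$ true and up to $L'$ fitted experts per head. The main result, Theorem 2 of [1], states that a Voronoi loss of the least squares estimator is $\mathcal O_P((\log n/n)^{1/2})$. An expert that is fitted more than once then has error of order $(\log n/n)^{1/4}$.

This leaves three problems. First, no activation satisfies the hypothesis of that theorem, and for $r\ge2$ the individual fitted updates are not identifiable (Proposition 1). Second, the constants hide $H$ and $d$. Third, the shared model of [1] differs from the non-shared one both in tying the query update to the value update and in sharing the down-projection $A$ across heads. Comparing the two models does not isolate the second effect. We therefore ask:

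> **(Q)** *How many samples are needed to recover the low-rank updates of a multi-head layer, and how many does sharing across heads save?*

Our main tool is the rank constraint itself. Without it, one head with enough experts can imitate a sum of several heads [10]. We show that a head with low-rank experts can reproduce a pole of a true head only by having exactly the same softmax denominator. This separates the heads for every $L'$.

> **Contributions.**
> - We identify the model from its regression function for any number of heads and any amount of over-specification (Theorem 1).
> - We replace Theorem 2 of [1] by a bound that holds for almost every truth with $L\ge3$ and $d>2Lr$, has no logarithm, and improves the sample complexity from $\epsilon^{-4}$ to $\epsilon^{-2}$. For Gaussian inputs, its dependence on $H$ and $d$ is optimal (Theorem 2).
> - We prove that sharing across heads saves a factor of order $H$ for the down-projections, and at most a constant factor for the full updates (Theorem 3).

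## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. For a matrix $N$, let $\operatorname{sym}N=(N+N^\top)/2$, let $N^+$ be the pseudoinverse, and let $\Pi(N)$ be the orthogonal projector onto the row space. We put $\gamma=\mathcal N(0,I_d)$.

**Multi-head LoRA as an HMoE.** Let $K_h,V_h\in\mathbb R^{d\times d}$ be the frozen key and value matrices. A *mixing measure* with $\ell$ experts per head is a collection $G=(\pi_h,w_{hi},M_{hi})_{h\in[H],i\in[\ell]}$. Here $\pi$ and each $(w_{hi})_i$ are probability vectors, $w_{hi}>0$, and each update $M_{hi}\in\mathbb R^{d\times d}$ has rank at most $r$. Define the *score matrices* $S_{hi}=\operatorname{sym}(M_{hi}K_h)$ and

$$
Z_h(x)=\sum_i w_{hi}e^{x^\top S_{hi}x},\quad
f_h(x)=\sum_i\frac{w_{hi}e^{x^\top S_{hi}x}}{Z_h(x)}M_{hi}x,\quad
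g_G(x)=\sum_h\pi_h\big(V_hx+f_h(x)\big).
$$

The frozen query matrix adds the same term to all scores of a head, so it cancels.

Fix $R\ge1$. Let $\mathcal G_{L'}$ consist of the measures with $\ell\le L'$, $w_{hi}\ge1/R$ and $\|M_{hi}\|_{\rm op}\le R$. Call $G$ *shared* if $w_{hi}=w_i$ and $M_{hi}=B_{hi}A_i$, with $B_{hi}\in\mathbb R^{d\times r}$ and $A_i\in\mathbb R^{r\times d}$.

The model of [1, Section 3.3] is the shared case in which $w_i\propto e^{c_i}$ and the factors are outputs of activations $\sigma_1,\sigma_2$. Its parameter space is compact, so for continuous activations it lies in $\mathcal G_{L'}$ for some $R$.

**What can be estimated.** The biases $c_i$ are determined at best up to a common shift, and the factors up to $(B,A)\mapsto(BT,T^{-1}A)$. We therefore use normalized weights and products. There are three further obstacles.

**Proposition 1.**

(i) *Assumption (A.3) of [1] fails for every pair of activations.*

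(ii) *Let $r\ge2$, let the keys be invertible, and let $G$ be shared with $\operatorname{rank}A_1=r$. For a skew-symmetric $\Omega\ne0$, replace the first expert by two experts of weight $w_1/2$ with factors $(B_{h1}\pm K_h^\top A_1^\top\Omega,\ A_1)$. The updates change, but $g_G$ does not.*

(iii) *With one expert per head, $g_G$ depends on the updates only through $\sum_h\pi_hM_{h1}$.*

*Proof.* Assumption (A.3) requires linear independence of a family containing all the coordinates of $X$ and also the linear functions $\sigma_1(A_j)X$. This proves (i). In (ii), $M_{h1}K_h$ changes by the nonzero skew-symmetric matrices $\pm(A_1K_h)^\top\Omega(A_1K_h)$. Both new experts thus have the old score, and their updates average to the old update. In (iii), the softmax equals one. ∎

By (ii), even infinitely many samples cannot determine the individual updates of a split expert. We will recover their weighted average.

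## 3 Theoretical Developments

Section 3.1 treats identifiability, Section 3.2 gives the convergence rates, and Section 3.3 compares the shared and non-shared settings.

### 3.1 Low Rank Separates the Heads

**Problem setup.** We observe i.i.d. pairs

$$
Y_t=g_{G_*}(X_t)+\varepsilon_t,\qquad X_t\sim\mu,\quad \varepsilon_t\sim\mathcal N(0,\sigma^2I_d),\quad t\in[n],
$$

where the noise is independent of the inputs. The truth $G_*\in\mathcal G_{L'}$ has $L$ experts per head, with updates $M^*_{hj}=B_{hj}A_{hj}$. It need not be shared. From now on, $A$ and $B$ denote true factors, and stars mark the other true quantities.

Put $U_{hj}=K_h^\top A_{hj}^\top$. Let $W_{hj}$ be the column space of $[B_{hj},U_{hj}]$, and let $W_h=\sum_jW_{hj}$. We say that $G_*$ is in *general position* if:

- **(B.1)** $L\ge3$, every $\pi_h^*$ is positive, and every $K_h$ is invertible.
- **(B.2)** The spaces $W_h$ have dimension $2Lr$ and are pairwise distinct.
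- **(B.3)** If $K_{h'}\ne K_h$, then $\operatorname{sym}(M^*_{h1}K_{h'})\notin\mathbb R S^*_{h1}$.

Suppose that $d>2Lr$, the keys are invertible, and no two unequal keys are proportional. Equal keys are allowed. Then (B.2) and (B.3) hold for almost every choice of factors, shared or not, and for every $H$. Indeed, each requirement follows from the nonvanishing of a polynomial that is not identically zero. For (B.2), choose each column of $B_{hj}$ outside the finitely many proper subspaces that it must avoid. For (B.3), evaluate at $M^*_{h1}=ba^\top$, with $b\ne0$ and with $K_h^\top a$ not parallel to $K_{h'}^\top a$.

**Voronoi loss.** Let $\tau$ be a permutation of $[H]$ with $K_{\tau(h)}=K_h$, and give the fitted head $\tau(h)$ the label $h$. The cell $\mathcal V_{j|h}$ contains the indices $i$ for which $S^*_{hj}$ is the nearest true score matrix of head $h$ to $S_{hi}$. Ties go to the smallest $j$. Define

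$$
\bar w_{hj}=\sum_{i\in\mathcal V_{j|h}}w_{hi},\qquad
\bar M_{hj}=\frac1{\bar w_{hj}}\sum_{i\in\mathcal V_{j|h}}w_{hi}M_{hi},
$$

with $\bar M_{hj}=0$ for an empty cell. The loss of head $h$ and the total loss are

$$
\mathcal D_{3,h}=\Big|\frac{\pi_h}{\pi_h^*}-1\Big|+\sum_{j=1}^L\Big[|\bar w_{hj}-w^*_{hj}|+\|\bar M_{hj}-M^*_{hj}\|+\sum_{i\in\mathcal V_{j|h}}\|S_{hi}-S^*_{hj}\|^2\Big],
$$

$$
\mathcal D_3(G,G_*)=\min_\tau\Big(\frac1H\sum_h\mathcal D_{3,h}^2\Big)^{1/2}.
$$

Unlike the loss $\mathcal D_2$ of [1], this loss contains a first-order error for every true update, whatever the size of its cell.

**Theorem 1.** *Let $G_*$ be in general position, and let $G$ be a mixing measure with any finite number of experts. If $g_G=g_{G_*}$ on a set of positive Lebesgue measure, then $\mathcal D_3(G,G_*)=0$.*

Appendix B.1 contains the proof.

### 3.2 Convergence of Over-specified Least Squares

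**Least squares estimator.** Let $\widehat G_n\in\mathcal G_{L'}$ be any estimator satisfying

$$
\sum_t\|Y_t-g_{\widehat G_n}(X_t)\|^2\le\sum_t\|Y_t-g_{G_*}(X_t)\|^2. \tag{1}
$$

This covers least squares over any subclass containing $G_*$. In particular, it covers the estimator of [1] with arbitrary continuous activations.

**Conditioning.** To track $H$ and $d$, we quantify general position. Let $\mathbf B\in\mathbb R^{d\times HLr}$ collect all the $B_{hj}$. Let $\mathbf B_\perp$ be its projection onto the orthogonal complement of the columns of all the $U_{hj}$. We call $G_*$ *$\kappa$-regular* if $L\ge3$ and:

- **(R.1)** $H\pi_h^*\in[1/\kappa,\kappa]$, $w^*_{hj}\ge1/\kappa$, and $K_h,K_h^{-1},V_h$ have operator norm at most $\kappa$.
- **(R.2)** The matrices $\mathbf B$, $\mathbf B_\perp$ and $[A_{h1}^\top,\dots,A_{hL}^\top]$ have full column rank, with singular values in $[1/\kappa,\kappa]$.
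- **(R.3)** In (B.3), the distance to the line $\mathbb RS^*_{h1}$ is at least $1/\kappa$.

For every $H$ and $d\ge2HLr$, there are shared examples with $\kappa=L$. Take uniform weights, $V_h=I$, and jointly orthonormal rows for the $A_j$. Then choose orthogonal keys and factors $B_{hj}$ so that the columns of all the $B_{hj}$ and $U_{hj}$ are orthonormal.

**Theorem 2.** *Let $L'\ge L$, and let $\widehat G_n$ satisfy (1).*

(a) *Suppose that $G_*$ is in general position, and that $\mu$ has bounded support and is not singular with respect to Lebesgue measure. Then*

$$
\mathcal D_3(\widehat G_n,G_*)=\mathcal O_P(n^{-1/2}).
$$

(b) *Suppose that $G_*$ is $\kappa$-regular and $\mu=\gamma$. Then, for all $n\ge n_0=C_Hd^{\,a}$,*

$$
\mathbb E\,\mathcal D_3(\widehat G_n,G_*)^2\le C\,\frac{\sigma^2H^2d}{n}.
$$

*Here $C$ depends only on $(L',r,R,\kappa)$, the constant $C_H$ depends also on $(H,\sigma)$, and $a$ is absolute.*

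The cells can be found from the data. Within each fitted head, link two experts when their score matrices are at distance at most $n^{-1/13}$. *Merge* each connected cluster by adding its weights and taking the weighted average of its updates.

**Corollary 1.** *In the setting of Theorem 2(a), up to relabelling:*

(i) *With probability tending to one, merging leaves $L$ experts per head. Every merged update has error $\mathcal O_P(n^{-1/2})$.*

(ii) *Before merging, an update that is alone in its cell has error $\mathcal O_P(n^{-1/2})$. If $r=1$, every other update has error $\mathcal O_P(n^{-1/4})$.*

Both results are proved in Appendix B.2.

**Sample complexity of the updates.** Part (ii) gives the rates stated in [1] for the identifiable parameters, without their logarithms. Its restriction to $r=1$ reflects Proposition 1(ii). Part (i) improves these rates: $\mathcal O(\epsilon^{-2})$ samples recover all updates, for every rank and without knowledge of $L$.

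Theorem 2 uses neither nonlinear activations nor sharing across heads. Low rank and the tie between query and value updates suffice.

### 3.3 With and Without Shared Structure

We now keep the query–value tie and vary only the sharing across heads. The row space of $M^*_{hj}$ is that of $A_{hj}$, and it is the identifiable part of the down-projection. For estimates $\widehat M_{hj}$, define

$$
\mathcal L_M=\frac1H\sum_h\min_{\nu}\sum_j\|\widehat M_{h\nu(j)}-M^*_{hj}\|^2,\qquad
\mathcal L_A=\frac1H\sum_h\min_{\nu}\sum_j\|\Pi(\widehat M_{h\nu(j)})-\Pi(A_{hj})\|^2,
$$

where $\nu$ ranges over permutations of $[L]$. Lists of the wrong length are truncated or padded with zeros.

Let $G_0$ be shared. Let $\mathcal U$ be a neighbourhood of $G_0$, among measures with $L$ experts per head, all of whose members are $\kappa$-regular. By continuity, one exists if $G_0$ is $(\kappa/2)$-regular and the columns of all its $U_{hj}$ are independent, as in the example above. Let $\mathcal U^{\rm sh}$ be the set of shared members of $\mathcal U$.

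**Theorem 3.** *Let $\mu=\gamma$ and $R\ge2\kappa^2$, and let the keys be pairwise distinct. For all sufficiently large $n$, the minimax expected losses are as follows, up to factors depending only on $(L',r,R,\kappa)$:*

| | Updates, $\mathcal L_M$ | Down-projections, $\mathcal L_A$ |
|---|---|---|
| Without sharing, over $\mathcal U$ | $\sigma^2H^2d/n$ | $\sigma^2H^2d/n$ |
| With sharing, over $\mathcal U^{\rm sh}$ | $\sigma^2H^2d/n$ | $\sigma^2Hd/n$ |

*The upper bounds hold for $n\ge C_Hd^{\,a}$, uniformly over all $\kappa$-regular truths of the relevant type, with estimators that do not know $L$. The minimax risk for $\mathcal D_3^2$ also has order $\sigma^2H^2d/n$ over both classes.*

Appendix B.3 contains the proof.

**Benefit of sharing.** Each head enters the output with weight about $1/H$, so one sample carries information of order $H^{-2}$ about a parameter of that head. A shared down-projection collects this information from all $H$ heads. For small $\epsilon$, its sample complexity falls from $\Theta(\sigma^2H^2d/\epsilon^2)$ to $\Theta(\sigma^2Hd/\epsilon^2)$. The factors $B_{hj}$ remain specific to a head and determine the cost of the full updates.

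## 4 Conclusion

Over-specified least squares recovers the updates of multi-head LoRA at the parametric rate, and sharing across heads saves a factor of order $H$ on the down-projections.

The results have limits. They assume invertible keys and $L\ge3$. Recovery is impossible for $L=1$ and $H\ge2$, and the case $L=2$ is not treated. The sharp dependence on $H$ and $d$ is proved for Gaussian inputs. We do not track $r$ or $L'$, and the dependence of $n_0$ on $H$ is not explicit. Like those of [1], the guarantees concern the HMoE regression model and do not address computation.

---

# Supplement

Appendix A discusses related work, and Appendix B gives the proofs.

## A Related Works

**LoRA and attention as mixtures of experts.** The regression framework used here comes from [1] and its single-head predecessor RepLoRA [3]. Related analyses cover DoRAN [4] and gated attention [5]. The upper bounds in [1, 3, 5] have order $(\log n/n)^{1/2}$, with squared errors on over-fitted cells. We know of no later improvement for the model of [1].

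We take Voronoi losses from Manole and Ho [7]. We follow [1, 6] in dividing the inverse bound into local and global parts. Merging redundant atoms is a known device for ordinary mixtures; see Guha, Ho and Nguyen [8].

**Identifiability.** Zhang and Zhang [9] note that duplicating experts with shifted gates destroys identifiability in over-specified softmax mixtures. Usami et al. [10] study the fusion of several heads into one by multiplying their denominators. Lemma 1 rules out both mechanisms under a rank constraint.

Factoring exponential sums through polynomials goes back to Ritt [11], and Fefferman [12] identifies neural networks from their singularities. The algebra of exponentials is also used for attention identifiability in [13, 14].

**Dimension dependence and shared representations.** For a single adapter, [15] gives excess-risk bounds of order $rd/n$ that match up to a logarithm. Zucker, Lu and Seroussi [16] study the dependence on $H$ for estimating the total interaction function in attention without softmax normalization. The gain from pooling a subspace is well known in multitask learning [17, 18], where each task has its own responses. In our setting only the sum of the heads is observed.

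## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

For a real symmetric $S$, write $e^S$ for the function $x\mapsto\exp(x^\top Sx)$. Distinct matrices give functions that are linearly independent over the polynomials. To see this, restrict a relation to a generic line through the origin and compare growth rates.

Let $\mathcal R$ be the complex span of the $e^S$. Any finitely many of its elements lie in a Laurent polynomial ring, because their exponents generate a free abelian group of finite rank. Thus $\mathcal R$ is an integral domain whose units are the nonzero multiples of the $e^S$. The Newton polytope of an element is the convex hull of its exponents. The Newton polytope of a product is the Minkowski sum of those of its factors.

**Lemma 1.** *Let $L\ge3$, and let $S_1,\dots,S_L$ be symmetric matrices of rank $2r$ whose ranges $W_j$ form a direct sum. Let $Z^*=\sum_jw_je^{S_j}$ with all $w_j\neq0$.*

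(i) *$Z^*$ is prime in $\mathcal R$.*

(ii) *If $(Z^*)^k$ divides a homogeneous polynomial of degree $k$ in the $e^{S_j}$, then the quotient is constant.*

(iii) *If $Z^*$ divides $Z$ and every exponent of $Z$ has rank at most $2r$, then $Z/Z^*$ is constant.*

*Proof.* (i) Consider an identity $Z^*F=F_1F_2$. Extend $S_1,\dots,S_L$ to a basis of the rational span of all exponents involved, and divide this basis by a common denominator $m$. The identity then lies in a Laurent polynomial ring in which $Z^*=\sum_jw_jy_j^m$.

This form has no singular zero in $\mathbb P^{L-1}$. It is therefore irreducible, since two nonconstant factors would have a common zero when $L\ge3$, and that zero would be singular. By unique factorization, $Z^*$ divides $F_1$ or $F_2$.

(ii) Let $P$ be the Newton polytope of $Z^*$, and $P'$ that of a nonzero quotient. Then $kP+P'\subseteq kP$, so $P'=\{0\}$.

(iii) Write $Z=Z^*F$. Split $F$ according to the cosets of $\{\sum_j\alpha_jS_j:\sum_j\alpha_j=0\}$ in which its exponents lie. The exponents of $Z^*$ lie in a single coset. Hence, for each nonzero part $F'$, the product $Z'=Z^*F'$ is a subsum of $Z$.

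Write the exponents of $Z'$ as $T_0+\sum_j\alpha_jS_j$, with $T_0$ fixed and $\sum_j\alpha_j=0$. Let $\Sigma$ be the set of these vectors $\alpha$. It has affine dimension $L-1$, since the Newton polytope of $Z'$ contains a translate of $P$. The rank of $\sum_j\alpha_jS_j$ is $2r$ times the number of nonzero $\alpha_j$, while a difference of two exponents of $Z'$ has rank at most $4r$. Therefore

$$
\text{any two points of }\Sigma\text{ differ in at most two coordinates.}\tag{2}
$$

Take three non-collinear points of $\Sigma$. By (2), each of their differences is a multiple of some $e_j-e_k$. After renumbering, the points are thus $\beta+\lambda e_1$, $\beta+\lambda e_2$ and $\beta+\lambda e_3$, with $\lambda\ne0$. Let $\beta+\lambda y$ be any point of $\Sigma$, so that $\sum_jy_j=1$.

- If $y$ has exactly two nonzero coordinates, choose $k\le3$ outside its support. Then $y-e_k$ violates (2).
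- If $y$ has at least three, then (2) forces $y=e_1+e_2+e_3$, which has the wrong sum.

So $y$ is a standard basis vector, and the dimension of $\Sigma$ gives $\Sigma=\{\beta+\lambda e_j:j\in[L]\}$. Up to a unit, $Z'=\sum_ja_je^{\lambda S_j}$ with all $a_j\ne0$. This is prime by (i). Hence $F'$ is a unit, say a multiple of $e^T$.

Every $T+S_j$ is now an exponent of $Z$ and has rank at most $2r$. The difference of $T+S_1$ and $T+S_k$ has range $W_1\oplus W_k$, of dimension $4r$. The sum of their ranges must therefore equal $W_1\oplus W_k$. Taking $k=2,3$ shows that $\operatorname{range}(T+S_1)\subseteq W_1$, so $\operatorname{range}T\subseteq W_1$. Likewise $\operatorname{range}T\subseteq W_2$, and so $T=0$. Thus every part of $F$ is constant. ∎

*Proof of Theorem 1.* By (B.2), $S^*_{hj}$ has rank $2r$ and range $W_{hj}$, so Lemma 1 applies to each $Z_h^*$. We also use the following fact:

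$$
\operatorname{rank}N\le r\ \text{ and }\ \operatorname{rank}\operatorname{sym}N=2r
\quad\Longrightarrow\quad
\operatorname{rank}N=r\ \text{ and }\ \operatorname{range}\operatorname{sym}N=\operatorname{range}N+\operatorname{range}N^\top. \tag{3}
$$

It holds because the last sum contains $\operatorname{range}\operatorname{sym}N$ and has dimension at most $2\operatorname{rank}N$.

Put $\mathcal N_h=\sum_iw_{hi}e^{S_{hi}}M_{hi}$. By analyticity, $g_G=g_{G_*}$ everywhere. Clear denominators and use independence over the polynomials to remove the final factor $x$. This gives a matrix identity over the fraction field of $\mathcal R$:

$$
\sum_h\pi_h\frac{\mathcal N_h}{Z_h}-\sum_h\pi_h^*\frac{\mathcal N_h^*}{Z_h^*}=\sum_h(\pi_h^*-\pi_h)V_h. \tag{4}
$$

Say that a fraction has *no pole* at a prime if it can be written with a denominator not divisible by that prime. Such fractions form a ring.

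The matrices $M^*_{hj}$, $j\in[L]$, are distinct. By Lemma 1(ii), some entry of $\mathcal N_h^*/Z_h^*$ therefore has a pole at $Z_h^*$. No other true head has this pole, by Lemma 1(iii) and the distinctness of the $W_h$. So (4) shows that $Z_h^*$ divides $Z_{\tau(h)}$ for some $\tau(h)$ with $\pi_{\tau(h)}>0$. Lemma 1(iii) and evaluation at $0$ give

$$
Z_{\tau(h)}=Z_h^*.
$$

The $Z^*_h$ are distinct, so $\tau$ is a permutation. The score matrices and cell weights of fitted head $\tau(h)$ equal those of true head $h$. Write $\bar M_{hj}$ for its cell averages.

By (4), the fraction $(\pi_{\tau(h)}\mathcal N_{\tau(h)}-\pi_h^*\mathcal N_h^*)/Z_h^*$ has no pole at $Z_h^*$. It is constant by Lemma 1(ii). Thus $\pi_{\tau(h)}\bar M_{hj}-\pi_h^*M^*_{hj}$ does not depend on $j$.

By (3), each fitted update $M$ in cell $j$ satisfies $\operatorname{range}M=\operatorname{range}(MK_{\tau(h)})\subseteq W_{hj}$. The common difference therefore has range in $W_{h1}\cap W_{h2}=\{0\}$, so

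$$
\pi_{\tau(h)}\bar M_{hj}=\pi_h^*M^*_{hj}.
$$

Multiplying by $K_{\tau(h)}$ and symmetrizing gives $\pi_{\tau(h)}S^*_{h1}=\pi_h^*\operatorname{sym}(M^*_{h1}K_{\tau(h)})$. By (B.3), $K_{\tau(h)}=K_h$. It follows that $\pi_{\tau(h)}=\pi_h^*$ and $\bar M_{hj}=M^*_{hj}$. ∎

This proof does not use invertibility of the keys, which will matter in the global part below.

### B.2 Proof of Theorem 2

We treat both cases together and write $g_*=g_{G_*}$. In case (b), the constants $c,C$ and those in $\mathcal O(\cdot)$ depend only on $(L',r,R,\kappa)$. The constants $C_H$ and $\epsilon_H$ may also depend on $(H,\sigma)$. The symbol $\mathfrak p$ denotes a quantity $C_Hd^{\,a}$ with $a$ absolute. All of these may change from line to line. In case (a), they may depend on everything except $n$ and the fitted measure.

In both cases, the singular values of $[B_{h1},U_{h1},\dots,B_{hL},U_{hL}]$ lie in $[c,C]$. In case (b), project a linear combination of the columns away from all the $U_{hj}$. By (R.2), this controls the coefficients on the $B_{hj}$, and (R.1)–(R.2) then control the rest.

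The deterministic part of the proof is the following inverse bound.

**Proposition 2.** *There is $\epsilon_H>0$ such that every $G\in\mathcal G_{L'}$ with $\|g_G-g_*\|_\mu\le\epsilon_H$ satisfies*

$$
\mathcal D_3(G,G_*)\le C\sqrt H\,\|g_G-g_*\|_\mu .
$$

#### Local part

Assume first that $\mathcal D_3(G,G_*)$ is small, with a threshold that may depend on $H$. Put $\Lambda=\sum_h(\pi_h-\pi_h^*)V_h$ in the original labels. Then relabel the fitted heads by an optimal $\tau$, so that

$$
g_G(x)-g_*(x)=\Lambda x+\sum_h\big(\pi_hf_h(x)-\pi_h^*f_h^*(x)\big).
$$

**Step 1: Expansion of one head.** Fix $h$ and omit it from the notation where possible. Let $E$ be the span of the row and column spaces of all the $M_i$, $M_iK$, $M_j^*$ and $M_j^*K$. Then $\dim E\le6rL'$.

The polynomials below have degree at most five, depend only on the projection $x_E$, and take values in $\mathbb R$ or $E$. For such polynomials, $\|\cdot\|_\gamma$ is equivalent, up to constants, to the norm of the coefficients in any well-conditioned basis of $E$.

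Put $p_j=w_j^*e^{S_j^*}/Z^*$, $m_j=M_j^*x$ and $\rho=\pi/\pi^*-1$. For $i\in\mathcal V_j$, put $\delta_i=x^\top(S_i-S_j^*)x$. Let $\eta$ be the largest of the norms $\|S_i-S_j^*\|$ over $j\in[L]$ and $i\in\mathcal V_j$. Define

$$
u_j=\sum_{i\in\mathcal V_j}\frac{w_i}{w_j^*}\Big(1+\delta_i+\frac{\delta_i^2}2\Big)-1,\qquad
v_j=\sum_{i\in\mathcal V_j}\frac{w_i}{w_j^*}\Big(1+\delta_i+\frac{\delta_i^2}2\Big)(M_i-M_j^*)x,
$$

$$
\Gamma_h=|\rho|+\eta^2+\sum_j\big(\|u_j\|_\gamma+\|v_j\|_\gamma\big).
$$

The constant term of $u_j$ is $\bar w_j/w_j^*-1$. The linear term of $v_j$ is $J_jx$, where $J_j=(\bar w_j/w_j^*)(\bar M_j-M_j^*)$. All other terms have norm $\mathcal O(\eta)$. Hence, for $\mathcal D_{3,h}\le c$,

$$
c\,\mathcal D_{3,h}\le\Gamma_h\le C\,\mathcal D_{3,h}^{1/2}\le1. \tag{5}
$$

Let $\tilde v_j=v_j+\rho m_j$. Since $f^*=\sum_jp_jm_j$, we can write

$$
\begin{aligned}
\psi_h&:=\rho f^*+\sum_jp_j\big[v_j+u_j(m_j-f^*)\big]\\
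&=\tilde v_L+\sum_{j<L}p_j(\tilde v_j-\tilde v_L)+\sum_{j<k}p_jp_k(u_j-u_k)(m_j-m_k).
\end{aligned}\tag{6}
$$

We claim that, with $s=1+\|x_E\|$,

$$
\|\pi f(x)-\pi^*f^*(x)-\pi^*\psi_h(x)\|\le C\pi^*\Gamma_h^{3/2}s^7. \tag{7}
$$

Start from the exact identity

$$
\frac Z{Z^*}(f-f^*)=\sum_jp_j\sum_{i\in\mathcal V_j}\frac{w_i}{w_j^*}e^{\delta_i}\big[(M_i-M_j^*)x+m_j-f^*\big].
$$

Suppose that $\Gamma_h^{1/2}s^2\le c$. Expand $e^{\delta_i}$ to second order and use $\sum_jp_j(m_j-f^*)=0$. The right side becomes $\psi_h-\rho f^*+\mathcal O(\Gamma_h^{3/2}s^7)$. Moreover, $Z/Z^*=1+\mathcal O(\Gamma_hs^4)$ and $\psi_h-\rho f^*=\mathcal O(\Gamma_hs^5)$. Now (7) follows from

$$
\pi f-\pi^*f^*=\pi^*\big[\rho f^*+(1+\rho)(f-f^*)\big].
$$

If instead $\Gamma_h^{1/2}s^2>c$, the left side of (7) is at most $C\pi^*(s+\Gamma_hs^5)$, which again gives the claim.

Let $\Phi_h=\{p_j:j<L\}\cup\{p_jp_k:j<k\}$. Let $P_\phi$ be the polynomial that multiplies $\phi\in\Phi_h$ in (6), and put $\Delta_h=\sum_{\phi\in\Phi_h}\|P_\phi\|_\gamma$.

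**Step 2: Recovering the coefficients.** The polynomials $P_\phi$ involve only differences between cells. The rank constraint controls the part common to all cells.

**Lemma 2.** *If $\mathcal D_{3,h}\le c$, then $\Gamma_h\le C\Delta_h$.*

*Proof.* We have $\|M_j^*-M_k^*\|\ge c$ for $j\ne k$. In bounded degree and dimension, the norm of a product of polynomials is at least a constant times the product of their norms, by compactness. Therefore

$$
\|u_j-u_k\|_\gamma+\|\tilde v_j-\tilde v_k\|_\gamma\le C\Delta_h\qquad\text{for all }j,k. \tag{8}
$$

Let $Q_j$ be the orthogonal projector onto $W_j^\perp$. For $i\in\mathcal V_j$, put $N_i=M_iK$. Since $\eta$ is small, $S_i$ has rank exactly $2r$ and $\|S_i^+\|\le C$. By (3), $N_i=S_iS_i^+N_iS_i^+S_i$. Also $Q_jS_i=Q_j(S_i-S_j^*)$. Using $\|K^{-1}\|_{\rm op}\le C$, we obtain

$$
\|Q_jM_i\|\le C\eta,\qquad \|Q_jN_iQ_j\|\le C\eta^2. \tag{9}
$$

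Choose a basis of $E$ consisting of the columns of each $[B_j,U_j]$, said to have *type $j$*, and an orthonormal basis of their orthogonal complement in $E$. This basis is well conditioned. Expand vectors in the basis vectors $e$, matrices in the products $ee'^\top$, and polynomials in the variables $e^\top x$.

Applying $Q_j$ changes only coordinates of type $j$. So, by (9), a monomial of $\delta_i$ with no variable of type $j$ has coefficient $\mathcal O(\eta^2)$. Every other coefficient of $\delta_i$ is $\mathcal O(\eta)$.

By (8), a bound on one coefficient in one cell extends to that coefficient in every cell, at an additive cost of $C\Delta_h$. We apply this degree by degree, writing superscripts for homogeneous parts.

- *Degree 4.* A quartic monomial has at most one variable of type $j$, counted with multiplicity, for some $j\le3$. Its coefficient in $u_j^{(4)}$ is then $\mathcal O(\eta^3)$. Hence $\|u_k^{(4)}\|_\gamma\le C(\Delta_h+\eta^3)$ for every $k$. On the other hand, $\mathbb E_\gamma\delta_i^2\ge2\|S_i-S_k^*\|^2$ for $i\in\mathcal V_k$, so $\max_k\mathbb E_\gamma u_k^{(4)}\ge\eta^2/R$. For small $\eta$, this gives $\eta^2\le C\Delta_h$.

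- *Degree 2.* A quadratic monomial misses some type $j\le3$. So every $u_k^{(2)}$ has norm $\mathcal O(\Delta_h+\eta^2)=\mathcal O(\Delta_h)$.

- *Degree 0.* The identity $\sum_jw_j^*u_j^{(0)}=0$ and (8) give $u_j^{(0)}=\mathcal O(\Delta_h)$.

- *Degree 1.* Put $T_j=(J_j+\rho M_j^*)K$. By (8), $\|T_j-T_k\|\le C\Delta_h$. By (9), $\|Q_jT_jQ_j\|\le C\eta^2$. Each product $ee'^\top$ misses some type $j\le3$, so all the $T_j$ are $\mathcal O(\Delta_h)$. The identity $x^\top T_jx=u_j^{(2)}+\rho\,x^\top S_j^*x$ now gives $\rho=\mathcal O(\Delta_h)$. Hence $J_j=\mathcal O(\Delta_h)$ as well.

- *Degree 3.* By (9), $Q_jv_j^{(3)}$ has norm $\mathcal O(\eta^2)$. Each output coordinate misses type 1 or type 2, so every $v_k^{(3)}$ has norm $\mathcal O(\Delta_h)$.

- *Degree 5.* By definition, $v_j^{(5)}$ has norm $\mathcal O(\eta^2)$.

These bounds cover every term of $\Gamma_h$. ∎

**Step 3: Separating the heads.**

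**Lemma 3.** *Let $P_0$ be any polynomial map of degree at most five. For each $h$, let $P_\phi$, $\phi\in\Phi_h$, be polynomial maps of degree at most five that depend only on $x_{E_h}$ and take values in $E_h$, where $W_h\subseteq E_h$ and $\dim E_h\le6rL'$. Then*

$$
\Big\|P_0+\sum_h\sum_{\phi\in\Phi_h}\phi P_\phi\Big\|_\mu^2\ge c\sum_h\sum_{\phi\in\Phi_h}\|P_\phi\|_\gamma^2 .
$$

*Proof.* Write $\chi_h=\sum_{\phi\in\Phi_h}\phi P_\phi$ and $\chi=P_0+\sum_h\chi_h$. In both cases we use that an identity of quadratic forms in $y$,

$$
\Big(\sum_{k\le L}y_k\Big)\sum_{j<L}a_jy_j+\sum_{j<k}a_{jk}y_jy_k=a_0\Big(\sum_{k\le L}y_k\Big)^2, \tag{10}
$$

forces all its coefficients to vanish. To see this, compare the coefficients of $y_L^2$, then of $y_j^2$, and then of $y_jy_k$.

*Case (a).* All the polynomials lie in a fixed finite-dimensional space. It suffices to show that if $\chi=0$ $\mu$-almost everywhere, then every $P_\phi$ vanishes.

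By analyticity, $\chi=0$ everywhere. Clear denominators and treat each monomial in $x$ and each output coordinate separately. This reduces the claim to scalar constants $P_0$ and $P_\phi$. No other head has a pole at $Z_h^*$, so $\chi_h$ has none. Its numerator is a quadratic form in $y_j=w^*_{hj}e^{S^*_{hj}}$, and its denominator is $(Z_h^*)^2$. By Lemma 1(ii), $\chi_h$ is constant, and (10) applies.

*Case (b).* Let $\mathbf D=\mathbf B_\perp(\mathbf B_\perp^\top\mathbf B_\perp)^{-1}$, with blocks $D_h\in\mathbb R^{d\times Lr}$. Then

$$
\|\mathbf D\|_{\rm op}\le\kappa,\qquad \mathbf B^\top\mathbf D=I,\qquad U_{hj}^\top\mathbf D=0 .
$$

A shift of $x$ by $D_hz$ leaves the scores of every other head unchanged. The operator $\partial_hF(x)=\nabla_z^6F(x+D_hz)|_{z=0}$ therefore satisfies $\partial_h\chi=\partial_h\chi_h$.

Gaussian integration by parts and Bessel's inequality for Hermite polynomials give $\|\mathbb E_\gamma\nabla^k\chi\|^2\le k!\,\|\chi\|_\gamma^2$. Apply $\mathbf D^\top$ to six derivative indices of $\mathbb E_\gamma\nabla^{k+6}\chi$. The tensors $\mathbb E_\gamma\nabla^k\partial_h\chi$, $h\in[H]$, are disjoint blocks of the result. Hence

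$$
\sum_h\|\mathbb E_\gamma\nabla^k\partial_h\chi_h\|^2\le\kappa^{12}(k+6)!\,\|\chi\|_\gamma^2 .
$$

It remains to find $k_0$ and $c$, depending only on $(L',r,\kappa)$, such that each head satisfies

$$
\sum_{k\le k_0}\|\mathbb E_\gamma\nabla^k\partial_h\chi_h\|^2\ge c\sum_{\phi\in\Phi_h}\|P_\phi\|_\gamma^2. \tag{11}
$$

Inequality (11) involves only the space $E_h+\operatorname{range}D_h$, whose dimension is at most $7rL'$. By rotation invariance, we may work in this bounded dimension.

Suppose that no such $k_0$ and $c$ exist. Take counterexamples with $k_0\to\infty$, $c\to0$ and $\sum_\phi\|P_\phi\|_\gamma^2=1$. Along a subsequence, the dimension and $L$ are constant, and $w_j^*,B_j,U_j,D_h,P_\phi$ converge. The limits of $w_j^*$ and $U_j$ are nonzero.

Derivatives of each fixed order have uniform polynomial growth. By dominated convergence, all Hermite coefficients of the limiting $\partial_h\chi_h$ vanish, so $\partial_h\chi_h\equiv0$. Thus $z\mapsto\chi_h(x+D_hz)$ is a polynomial for every $x$.

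Write $z=(z_1,\dots,z_L)$ with $z_j\in\mathbb R^r$. The $j$th score at $x+D_hz$ is $x^\top S_j^*x+z_j^\top U_j^\top x$. For a dense set of $x$, all the vectors $U_j^\top x$ are nonzero. Let $y_j$ be $w_j^*$ times the exponential of the $j$th score. The products $y_jy_k$, $j\le k$, are then independent over the polynomials in $z$. So (10) holds with polynomial coefficients, and $P_\phi(x)=0$ for every $\phi$. This contradicts the normalization and proves (11). ∎

Now define

$$
\Psi_G=\Lambda x+\sum_h\pi_h^*\psi_h,\qquad
\mathrm{rem}_G=g_G-g_*-\Psi_G,\qquad
\varrho=\|\Psi_G\|_\mu,\qquad
\Gamma^2=\frac1H\sum_h\Gamma_h^2 .
$$

Lemmas 2 and 3 give $\varrho^2\ge c\sum_h(\pi_h^*)^2\Gamma_h^2\ge c\,\Gamma^2/H$. By (7), $\|\mathrm{rem}_G\|_\mu\le C_H\Gamma^{3/2}$. By (5), this is at most $\varrho/2$ when $\mathcal D_3$ is small enough. We conclude that

$$
\mathcal D_3(G,G_*)\le C\Gamma,\qquad \Gamma\le C\sqrt H\varrho,\qquad \varrho\le2\|g_G-g_*\|_\mu. \tag{12}
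$$

#### Global part

It remains to show that $\|g_G-g_*\|_\mu\to0$ implies $\mathcal D_3(G,G_*)\to0$. It suffices to prove this along a subsequence of any given sequence.

In case (a), choose a subsequence on which $G$ converges. By Theorem 1, the limit has loss zero. The true score matrices in each head are distinct, so the cells eventually stabilize and $\mathcal D_3\to0$.

In case (b), the dimension, the frozen matrices and the truth may also vary, with $H$ fixed. Let $E$ be the span of the row and column spaces of all matrices $M$ and $MK_h$, where $M$ runs over the true and fitted updates and $h\in[H]$. Its dimension is at most $C_H$.

Compress the frozen matrices to $E$. This preserves every product $MK_h$. Its effect on $g_G-g_*$ is to condition on $X_E$ and project the output onto $E$, so the $L^2(\gamma)$ norm does not increase.

Pass to a subsequence on which $\dim E$, the numbers of experts and the pattern of equal original keys are constant, and all compressed parameters converge. The limit satisfies (B.2). Indeed, the lower bound on singular values persists, and each column of $B_{h1}$ stays at distance at least $1/\kappa$ from $W_{h'}$ for $h'\ne h$. By (R.3), the limit also satisfies (B.3), and two limiting keys are equal only if the original keys were equal.

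The proof of Theorem 1 needs no invertibility, so it applies to the limit. As before, $\mathcal D_3\to0$. This proves Proposition 2, and shows that (7) and (12) hold under its hypothesis. ∎

#### From the inverse bound to Theorem 2

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. Note that $\mathrm{rem}_G$ is defined for every $G$, once $\tau$ and the cells are specified. Let $\mathcal E$ be the event on which the following hold.

- **(E.1)** The empirical means of $\|\varepsilon\|^{14}$, $\|X\|^{14}$ and $\phi(X)\phi'(X)X^\alpha$ are within $n^{-1/3}$ of their expectations, for all $|\alpha|\le10$ and $\phi,\phi'\in\{1\}\cup\bigcup_h\Phi_h$.
- **(E.2)** For all $G\in\mathcal G_{L'}$, the quantity $\|g_G-g_*\|_n^2-2\langle\varepsilon,g_G-g_*\rangle_n$ is within $n^{-1/3}$ of $\|g_G-g_*\|_\mu^2$.
- **(E.3)** For all $G\in\mathcal G_{L'}$, $|\langle\varepsilon,\mathrm{rem}_G\rangle_n|\le n^{-11/24}\|\mathrm{rem}_G\|_n+n^{-2}$.

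We claim that $\mathbb P(\mathcal E^c)\le\mathfrak pn^{-2}$ for $n\ge\mathfrak p$. Condition (E.1) involves at most $\mathfrak p$ means, each with twelfth central moment at most $\mathfrak pn^{-6}$. Markov's inequality therefore handles it.

For (E.2) and (E.3), fix $\ell$, $\tau$ and the partition into cells. There are at most $C_H$ choices. Both $g_G(x)$ and $\mathrm{rem}_G(x)$ are then Lipschitz in the parameters, with constant $C_H(1+\|x\|)^5$. Take an $n^{-3}$-net of cardinality at most $\exp(\mathfrak p\log n)$.

The summands in (E.2) have sub-exponential norm at most $\mathfrak p$. By Bernstein's inequality, a deviation of $n^{-1/3}/2$ at a given net point has probability at most $2\exp(-n^{1/3}/\mathfrak p)$. Conditionally on the inputs, the inner product in (E.3) is Gaussian. Its absolute value exceeds $n^{-11/24}\|\mathrm{rem}_G\|_n$ with probability at most $2\exp(-n^{1/12}/(2\sigma^2))$. A union bound handles the net. On (E.1), passing from the net to all $G$ costs at most $\mathfrak pn^{-3}$. This proves the claim.

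Now work on $\mathcal E$, with $n\ge\mathfrak p$ and $G=\widehat G_n$. Inequality (1) reads

$$
\|g_G-g_*\|_n^2\le2\langle\varepsilon,g_G-g_*\rangle_n. \tag{13}
$$

By (E.2), $\|g_G-g_*\|_\mu\le n^{-1/6}$. So (12) applies, and

$$
\Gamma\le C_Hn^{-1/6},\qquad \|\Lambda\|\le C\|\Lambda x\|_\mu\le C(\varrho+\Gamma)\le C\sqrt H\varrho. \tag{14}
$$

The coefficients of $\Psi_G$ on the functions $\phi x^\alpha$ are thus at most $\mathfrak p\varrho$. By (E.1) and (7),

$$
\|\Psi_G\|_n^2\ge(1-\mathfrak pn^{-1/3})\varrho^2,\qquad
\|\mathrm{rem}_G\|_n\le\mathfrak p\,\Gamma^{3/2}\le\mathfrak pn^{-1/12}\varrho .
$$

Hence the left side of (13) is at least $\varrho^2/4$.

For the right side, let $\xi_0$ be the norm of the projection of $n^{-1}\sum_t\varepsilon_tX_t^\top$ onto the span of the $V_h$. For $h\in[H]$, let

$$
\xi_h=\max_{\phi\in\{1\}\cup\Phi_h}\ \max_{k\le5}\ \sup_{\|z_0\|=\dots=\|z_k\|=1}
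\Big|\frac1n\sum_t\phi(X_t)\,z_0^\top\varepsilon_t\prod_{l=1}^kz_l^\top X_t\Big|,
\qquad \bar\xi^2=\frac1H\sum_{h=1}^H\xi_h^2 .
$$

In an orthonormal basis of $E_h$, the function $\psi_h$ has a bounded number of terms, each with coefficient $\mathcal O(\Gamma_h)$. Therefore

$$
|\langle\varepsilon,\Psi_G\rangle_n|\le\|\Lambda\|\xi_0+\frac CH\sum_h\Gamma_h\xi_h\le C\sqrt H\varrho\,(\xi_0+\bar\xi).
$$

By (E.3), the remainder contributes at most $\mathfrak pn^{-13/24}\varrho+n^{-2}$. Solving (13) for $\varrho$ gives

$$
\varrho^2\le CH(\xi_0^2+\bar\xi^2)+\mathfrak pn^{-13/12}. \tag{15}
$$

The span of the $V_h$ has dimension at most $H$, so $\mathbb E\xi_0^2\le C\sigma^2H/n$. In case (b), (R.2) implies $H\le d$.

Each supremum in $\xi_h$ is the norm of a multilinear form in at most six vectors. It is at most twice the maximum over a product of $1/12$-nets, which has at most $25^{6d}$ points. Condition on inputs satisfying (E.1). Each variable in this maximum is then a centred Gaussian with variance at most $(C+\mathfrak pn^{-1/3})\sigma^2/n$. Hence $\mathbb E[\xi_h^2\mathbf 1_{\mathcal E}]\le C\sigma^2d/n$.

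Finally, $\mathcal D_3\le C_H$ always. By (12) and (15),

$$
\mathbb E\,\mathcal D_3^2\le C\sigma^2H^2d/n+\mathfrak pn^{-13/12}.
$$

For $n\ge\mathfrak p$, the first term dominates. This proves (b), and (a) follows by Markov's inequality. ∎

*Proof of Corollary 1.* On $\mathcal E$, (14) places each fitted score matrix within $C_Hn^{-1/12}$ of the centre of its cell. Distinct centres in a head are at distance at least $c$. So, for $n\ge\mathfrak p$, the clusters are exactly the cells. This gives (i) and the claim about singleton cells.

Let $r=1$, and write $M_j^*K=bu^\top$ with $b,u$ independent. By unique factorization of $(b^\top x)(u^\top x)$, the only rank-one matrices with the same symmetric part are $bu^\top$ and $ub^\top$. As $\mathcal D_3\to0$, each $M_iK$ in cell $j$ approaches this pair of matrices. The weights are at least $1/R$ and the average tends to $bu^\top$, so every $M_iK$ tends to $bu^\top$.

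On the manifold of rank-one matrices, $\operatorname{sym}$ has injective differential at $bu^\top$. Indeed, $(\dot b^\top x)(u^\top x)+(b^\top x)(\dot u^\top x)\equiv0$ forces $\dot b=\lambda b$ and $\dot u=-\lambda u$, so that $\dot bu^\top+b\dot u^\top=0$. Hence $\|M_i-M_j^*\|\le C\|S_i-S_j^*\|=\mathcal O_P(n^{-1/4})$. ∎

### B.3 Proof of Theorem 3

**Step 1: The estimators.** Compute least squares over $\mathcal G_{L'}$, and let $\widehat L$ be the number of clusters in the first head. Refit by least squares over $\mathcal G_{\widehat L}$, or over its shared members in the shared setting. The shared subclass is compact, because it is defined by equal weights and by a rank bound on each vertically stacked matrix $(M_{hi})_h$.

On $\mathcal E$, we have $\widehat L=L$. The refit then satisfies (1), so the estimates of Appendix B.2 apply to it, and all its cells are singletons. Near $M^*_{hj}$, the map $\Pi$ is Lipschitz on rank-$r$ matrices, with constant $C$. Thus $\mathcal L_M+\mathcal L_A\le C\mathcal D_3^2$ on $\mathcal E$. Both losses are bounded, so $\mathcal E^c$ is negligible. This proves the three upper bounds of order $\sigma^2H^2d/n$.

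**Step 2: The shared down-projections.** Work on $\mathcal E$ with the shared refit. The row space of a fitted expert is the same in every head, and the row spaces of the true $A_j$ are separated. So a single relabelling matches the experts in all heads. We can then write the refit as

$$
\pi_h=\pi_h^*(1+\rho_h),\qquad w=w^*+\omega,\qquad M_{hj}=(B_{hj}+\beta_{hj})(A_j+\alpha_j),
$$

where $\sum_h\pi_h^*\rho_h=0$, $\sum_j\omega_j=0$ and $\alpha_jA_j^\top=0$. Explicitly, $A_j+\alpha_j$ is the unique matrix with the fitted row space and $(A_j+\alpha_j)A_j^+=I$, and $B_{hj}+\beta_{hj}=M_{hj}A_j^+$.

Let $\theta=(\alpha,\beta,\rho,\omega)$ range over this linear space, with regression function $g_\theta$. By (14), the fitted value satisfies $\|\hat\theta\|\le C_Hn^{-1/6}$.

Let $\dot g$ be the Jacobian of $g_\theta$ at $\theta=0$, and put $\mathcal I=\mathbb E[\dot g^\top\dot g]$. Apply Proposition 2 along rays tending to $0$. The matrices $\beta_{hj}A_j$ and $B_{hj}\alpha_j$ are orthogonal, so

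$$
\theta^\top\mathcal I\theta\ge\frac c{H^2}\sum_h\Big(\rho_h^2+\|\omega\|^2+\sum_j\|\beta_{hj}A_j+B_{hj}\alpha_j\|^2\Big)
\ge c\Big(\frac{\|\alpha\|^2}H+\frac{\|\theta\|^2}{H^2}\Big).
$$

Inversion reverses the order of positive definite matrices. The $\alpha$-space has dimension at most $Cd$, and the whole space has dimension at most $CHd$. Hence

$$
\operatorname{tr}\big[(\mathcal I^{-1})_{\alpha\alpha}\big]\le CHd,\qquad \operatorname{tr}\mathcal I^{-1}\le CH^3d. \tag{16}
$$

Since $R\ge2\kappa^2$, the point $\hat\theta$ is interior and satisfies the normal equations. Put

$$
s_n=\frac1n\sum_t\dot g(X_t)^\top\varepsilon_t,\qquad \mathcal I_n=\frac1n\sum_t\dot g(X_t)^\top\dot g(X_t).
$$

Near $0$, the first two derivatives of $g_\theta(x)$ in $\theta$ are bounded by $\mathfrak p(1+\|x\|)^5$. Expanding the normal equations and using (E.1) gives $\|\mathcal I_n\hat\theta-s_n\|\le\mathfrak p\|\hat\theta\|^2$.

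The entries of $\dot g$ are combinations of the functions $\phi$ in (E.1), with polynomial coefficients of degree at most three. So (E.1) also gives $\|\mathcal I_n-\mathcal I\|\le\mathfrak pn^{-1/3}$. With $\zeta=\mathcal I^{-1}s_n$ and $n\ge\mathfrak p$, we obtain

$$
\|\hat\theta-\zeta\|\le\mathfrak pn^{-1/6}\|\hat\theta\|\le\frac{\|\hat\theta\|}{2H},
\qquad\text{and hence}\qquad
\|\hat\theta-\zeta\|\le\frac{\|\zeta\|}H .
$$

The vector $\zeta$ is centred, with covariance $\sigma^2\mathcal I^{-1}/n$. By (16),

$$
\mathbb E\big[\|\hat\alpha\|^2\mathbf 1_{\mathcal E}\big]\le2\,\mathbb E\|\zeta_\alpha\|^2+\frac2{H^2}\,\mathbb E\|\zeta\|^2\le C\,\frac{\sigma^2Hd}n .
$$

Since $\mathcal L_A\le C\|\hat\alpha\|^2$ on $\mathcal E$, the remaining upper bound follows.

**Step 3: Lower bounds.** We use Assouad's lemma [19, Theorem 2.12] in the following form. Suppose that laws are indexed by $\{\pm1\}^m$ and that neighbouring laws have Kullback–Leibler divergence at most $1/2$. Then every estimator of the index has worst-case expected Hamming error at least $m/4$. In our model, the divergence is $n\|g_G-g_{G'}\|_\gamma^2/(2\sigma^2)$.

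The square roots of $\mathcal L_M$ and $\mathcal L_A$ satisfy the triangle inequality. Rounding an estimator to the nearest vertex of a cube therefore multiplies its loss by at most four.

We build three cubes around $G_0$, each with a step $\lambda$ that tends to zero with $n$. For large $n$, they lie in the required neighbourhoods, and the optimal matching between two vertices is the identity.

The following estimate applies to all three. Change one factor of head $h$ by a rank-one matrix of norm $2\lambda$. Then $f_h$ and each function $p_{hj}(x)A_{hj}x$ change by at most $C\lambda$ in $L^2(\gamma)$, where $p_{hj}$ is the softmax weight. This holds because the softmax is Lipschitz in the scores and only boundedly many Gaussian linear forms are involved.

*Updates, with sharing.* Add $\lambda\omega_h$ to the first column of $B_{h1}$, where $\omega_h\in\{\pm1\}^d$ and $h\in[H]$. There are $Hd$ signs. One flip changes $g_G$ by at most $C\lambda/H$, so we may take $\lambda^2=c\sigma^2H^2/n$. Between two vertices, $\mathcal L_M$ is at least $c\lambda^2/H$ times the Hamming distance. The risk is therefore at least $c\sigma^2H^2d/n$ over $\mathcal U^{\rm sh}$, and hence over $\mathcal U$.

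*Down-projections, without sharing.* Let $z_1,\dots,z_{d-r}$ be an orthonormal basis of $\ker A_1$. Add $\lambda\sum_k\omega_{hk}z_k^\top$ to the first row of $A_{h1}$, separately in each head. For small $\alpha,\alpha'$ whose rows lie in $\ker A_1$,

$$
\|\Pi(A_1+\alpha')-\Pi(A_1+\alpha)\|\ge c\|\alpha'-\alpha\|. \tag{17}
$$

To see this, multiply the difference of projectors on the left by $A_1+\alpha'$. The result is $(\alpha'-\alpha)(I-\Pi(A_1+\alpha))$, whose norm is at least $\|\alpha'-\alpha\|/2$. The preceding calculation now applies to $\mathcal L_A$, with $H(d-r)\ge Hd/2$ signs. It gives the lower bound $c\sigma^2H^2d/n$.

*Down-projections, with sharing.* Use the same $d-r$ signs in every head. We have

$$
\sum_h\pi_hf_h(x)=\mathbf B\,\big(\pi_hp_{hj}(x)A_jx\big)_{h,j},\qquad \|\mathbf B\|_{\rm op}\le\kappa .
$$

One flip changes each of the $HL$ blocks by at most $C\lambda/H$. It thus changes $g_G$ by at most $C\lambda/\sqrt H$, and we may take $\lambda^2=c\sigma^2H/n$. By (17), $\mathcal L_A$ is at least $c\lambda^2$ times the Hamming distance. The risk is at least $c\sigma^2Hd/n$.

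*The Voronoi loss.* Given an estimator in $\mathcal G_{L'}$, form its cell averages using the cells defined by $G_0$. Let $G_*$ be close to $G_0$. In a head with $\mathcal D_{3,h}\le c$, these cells agree with those defined by $G_*$. In any other head, the squared error of the averages is bounded, and hence at most $C\mathcal D_{3,h}^2$. Thus $\mathcal L_M\le C\mathcal D_3^2$, and the first cube gives the lower bound for $\mathcal D_3^2$. Theorem 2(b) gives the matching upper bound. ∎
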